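# CANONICAL BALINSKI–TUCKER TABLEAUS AND THE ENUMERATION OF TRIPARTITIONS FOR SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

*From sign changes to complementary bases and back*

**Abstract**

The solutions of a linear complementarity problem with a sufficient matrix can be described by complementary bases or by the optimal tripartition. Balinski–Tucker tableaus connect the two descriptions, but they are not unique. We ask whether there is a canonical choice, and which bases it produces. Fix an order of the indices, and consider the $2^n$ problems obtained by reversing the sign constraints of complementary pairs. We prove that each solvable problem has exactly one canonical basis, and that each complementary basis is canonical for exactly $2^k$ problems, where $k$ is its number of active indices. The optimal tripartition can be read from the zero pattern of the canonical tableau. No nondegeneracy is assumed. This extends the active bijection of Gioan and Las Vergnas from linear programming to convex quadratic programming and sufficient matrices. We also obtain exact formulas for the number of sign changes that are solvable, have a bounded solution set, or have a prescribed tripartition. For rational data and a known tripartition, the canonical basis can be computed in polynomial time when the matrix is positive semidefinite or strict complementarity holds. In general this task is at least as hard as the P-matrix linear complementarity problem.

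**Key words:** Linear Complementarity Problems, Sufficient Matrices, Tripartitions, Balinski–Tucker Tableaus, Principal Pivot Transforms, Active Bijection, Sign-Invariant Model.

## 1 Introduction

Berkelaar, Jansen, Roos and Terlaky [4] showed how to pass between the two standard descriptions of the solutions of a sufficient linear complementarity problem (LCP). One is a complementary basis. The other is the optimal tripartition $(\mathcal B,\mathcal N,\mathcal T)$, in which $\mathcal T$ collects the indices where strict complementarity cannot be achieved. To get from a basis to the tripartition they construct a staircase tableau, generalizing that of Balinski and Tucker [3]. They observe that this tableau depends on the choices made along the way [4, Remark 5.1].

We ask whether these choices can be removed, and which complementary bases then occur as the final tableau. For a single problem the second question has little content. It becomes meaningful when we allow the constraints $x_i,s_i\ge0$ of any complementary pair to be replaced by $x_i,s_i\le0$. In quadratic programming (QP) this reverses an inequality or the sign of a variable. The resulting $2^n$ problems have the same complementary bases, but their tripartitions vary.

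Our main result, Theorem 3.1, matches the solvable problems in this family with the complementary bases. It holds for every sufficient matrix $M$ and every right-hand side $q$, and it has the following consequences.

- Once the indices are ordered, every feasible complementary basic solution has a unique canonical Balinski–Tucker tableau. Its signs also certify the set $\mathcal T$.
- The number of sign changes with a given tripartition depends only on the list of complementary bases and the supports of their basic solutions. For $q=0$ it depends only on which principal minors of $M$ vanish.
- The number of solvable sign changes equals the number of index sets $\mathcal X$ for which $M_{\mathcal{XX}}x=-q_{\mathcal X}$ is consistent.
- The number of diagonal sign matrices $D$ for which $DMD$ is a Q-matrix is $\sum_{\mathcal X}(-1)^{\dim\ker M_{\mathcal{XX}}}$.

The closest earlier work is the active bijection of Gioan and Las Vergnas [9, 10] between reorientations and bases of an oriented matroid. Its realizable case corresponds to the matrices $\left[\begin{smallmatrix}0&-A\\A^T&0\end{smallmatrix}\right]$ of linear programming (LP) with $q=0$. Our construction is modelled on theirs. In particular, the decomposition by smallest indices and the linear program in Lemma 4.1 are versions of their active filtration and their fully optimal basis. A general sufficient matrix has no splitting into primal and dual variables, admits diagonal pivots, and produces the set $\mathcal T$. None of this occurs for matroids. To our knowledge no such bijection was known for convex QP, or for general skew-symmetric matrices.

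Activities of bases without signs have been studied for delta-matroids by Morse [15] and Larson [12]. Lemma 4.4 below is the interval decomposition familiar from that theory, with a right-hand side added. Counting over sign changes is classical for nondegenerate LP [1, 14], for P-matrices [16], and for nondegenerate symmetric zero-sum games [5, 8]. Our formulas allow arbitrary degeneracy, which is the only situation in which $\mathcal T$ can be nonempty. They contain Zaslavsky's count of the regions of a central real arrangement [18] and, for real matrices, the diagonal case of Las Vergnas' orientation formula for the Tutte polynomial [13].

Three tools are used:

1. The orthogonality property of sufficient matrices.
2. Lexicographic perturbation, which gives uniqueness.
3. A counting argument, which turns uniqueness into existence.

Index sets are written with calligraphic letters, $[n]=\{1,\dots,n\}$, and $\triangle$ denotes symmetric difference. The all-one vector is $e$. The determinant of an empty matrix is one.

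Section 2 collects the facts we need about sufficient matrices. Section 3 defines canonical tableaus and states the main theorem, which is proved in Section 4. Section 5 contains the counting formulas and Section 6 the computational results. Section 7 gives a summary and some open questions.

## 2 Sufficient Matrices and Complementary Tableaus

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. Put
$$\mathcal A=\{z=(x,s):s=Mx+q\},\qquad \mathcal L=\{z=(x,s):s=Mx\},\qquad p_i(z)=x_is_i .$$
A vector $z$ is *complementary* if $p(z)=0$. The variables $x_i$ and $s_i$ are *partners*. The *support* of a vector is the set of its nonzero variables. For $d\in\{\pm1\}^n$ consider the problem
$$\text{(LCP}_d)\qquad z\in\mathcal A,\qquad d_ix_i\ge0,\quad d_is_i\ge0,\quad x_is_i=0\quad(i\in[n]).$$
We denote its solution set by $\Pi_d$. With $D=\operatorname{diag}(d)$ this is LCP$(Dq,DMD)$ in the variables $Dx,Ds$. The original problem LCP$(q,M)$ is the case $d=e$.

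If $\Pi_d\neq\emptyset$, its *optimal tripartition* consists of the set $\mathcal B$ of indices with $x_i\ne0$ in some solution, the set $\mathcal N$ of indices with $s_i\neq0$ in some solution, and the set $\mathcal T$ of remaining indices.

**Definition 2.1** *The matrix $M$ is* column sufficient *if $z\in\mathcal L$ and $p(z)\le0$ imply $p(z)=0$. It is* sufficient *if both $M$ and $M^T$ are column sufficient.*

Positive semidefinite matrices and P-matrices are sufficient.

**Proposition 2.1** (Väliaho [17]; see also [7]) *The matrix $M$ is sufficient if and only if there is a $\kappa\ge0$ such that*
$$(1+4\kappa)\sum_{i:\,p_i(z)>0}p_i(z)+\sum_{i:\,p_i(z)<0}p_i(z)\ge0\qquad\text{for all }z\in\mathcal L.\tag{1}$$

The next two lemmas are elementary consequences of these conditions.

**Lemma 2.1** *Let $M$ be sufficient, let $z=(x,s)\in\mathcal L$ be complementary, and let $z'=(x',s')\in\mathcal L$. The numbers $x_is_i'+s_ix_i'$ are all zero or take both signs.*

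**Proof:** We have $p_i(z'-tz)=p_i(z')-t(x_is_i'+s_ix_i')$. Suppose the numbers are nonnegative and not all zero. As $t\to\infty$, the positive products stay bounded and some product tends to $-\infty$. This contradicts (1). For the other sign replace $z'$ by $-z'$. □

**Lemma 2.2** *Let $M$ be column sufficient. If a variable is nonzero in some solution of (LCP$_d$), then its partner vanishes in every solution. Hence a nonempty $\Pi_d$ is the polyhedron of all $z\in\mathcal A$ that satisfy the sign constraints, $x_{\mathcal N\cup\mathcal T}=0$ and $s_{\mathcal B\cup\mathcal T}=0$.*

**Proof:** For two solutions we have $p_i(z-z')=-x_is_i'-x_i's_i$, and both terms are nonpositive. Column sufficiency makes them zero. □

From now on $M$ is sufficient, unless stated otherwise.

A set $\mathcal I\subseteq[n]$ is a *complementary basis* if $M_{\mathcal{II}}$ is nonsingular. Its basic variables $\eta_i$ are the $x_i$ with $i\in\mathcal I$ and the $s_i$ with $i\notin\mathcal I$. The nonbasic variable $\xi_i$ is the partner of $\eta_i$. The *tableau* of $\mathcal I$ is the description
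$$\eta_i=h_{i0}+\sum_{j=1}^n h_{ij}\xi_j\qquad(i\in[n])$$
of $\mathcal A$. Column $0$ is the basic solution, and $H=(h_{ij})_{i,j\in[n]}$ is a principal pivot transform of $M$. The set $\mathcal I\triangle\mathcal Y$ is a complementary basis exactly when $H_{\mathcal{YY}}$ is nonsingular [6]. Every tableau has the following sign property (see [6] and [4, Proposition 2.2]):
$$h_{uu}\ge0,\qquad\text{and if }h_{uu}=0\text{, then for each }j\in[n]\text{ either }h_{uj}h_{ju}<0\text{ or }h_{uj}=h_{ju}=0.\tag{2}$$

The *subtableau on* $\mathcal K\subseteq[n]$ has rows $\mathcal K$ and columns $\mathcal K\cup\{0\}$. It describes the system obtained by setting $\xi_j=0$ and discarding $\eta_j$ for all $j\notin\mathcal K$. This system inherits (1), so it is again a sufficient LCP. We keep the names $x_i,s_i$ for its variables. Nothing in Sections 3 and 4 requires the $s_i$ to form a basis, so the results there also apply to these smaller systems.

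## 3 Canonical Tableaus

### 3.1 The Blocks of a Tableau

**Definition 3.1** *An index $a\in[n]$ is* active *in a tableau if $h_{aj}=0$ for all $0\le j\le a$. The set of active indices of the basis $\mathcal I$ is denoted by $\operatorname{act}(\mathcal I)$. Active indices of a subtableau are defined in the same way, using only its columns.*

The following procedure divides the indices into blocks and assigns a *parent* $\varphi(i)$ to each index that is not active. It only tests whether entries are zero.

**Algorithm 3.1** SCAN OF A TABLEAU

Start with $\mathcal K=[n]$.

1. Let $a$ be the largest active index of the subtableau on $\mathcal K$, or $a=0$ if there is none. Put $\mathcal U=\{a\}$ and $\mathcal R=\emptyset$.
2. **For** the indices $j\in\mathcal K$ with $j>a$, in increasing order, **do**
   - (a) **If** $h_{ju}\ne0$ for some $u\in\mathcal U$, add $j$ to $\mathcal R$. Let $\varphi(j)$ be the least such $u$.
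   - (b) **Else, if** $h_{jj}=0$ and $h_{ji}=0$ for all $i\in(\mathcal K\cup\{0\})\setminus\mathcal R$ with $i<j$, add $j$ to $\mathcal U$. Let $\varphi(j)$ be the least $i\in\mathcal K$ with $h_{ji}\ne0$.
3. Record the *block* $(\mathcal U,\mathcal R)$ with *leader* $a$, and delete $\mathcal U\cup\mathcal R$ from $\mathcal K$. **If** $a>0$, **goto** step 1.
4. Put $\mathcal T(\mathcal I)=\mathcal K$. For $i\in\mathcal K$ let $\varphi(i)$ be the least $j\in\mathcal K$ with $h_{ij}\ne0$.

**Lemma 3.1** *Consider one round of the scan, and restrict all rows and columns to the current subtableau.*

1. *For $u\in\mathcal U$, the nonzero entries of column $u$ lie in the rows $\mathcal R$. If $u\neq0$, the nonzero entries of row $u$ lie in the columns $\mathcal R$.*
2. *Every $j\in(\mathcal U\cup\mathcal R)\setminus\{a\}$ has a parent $\varphi(j)<j$.*
3. *The active indices of the next subtableau are those of the current one, with $a$ removed.*

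*Consequently, the leaders are the indices of $\operatorname{act}(\mathcal I)$ in decreasing order, followed by $0$. The subtableau on $\mathcal T(\mathcal I)$ has a zero column $0$, and each of its indices has a parent $\varphi(i)\le i$.*

**Proof:** A row $j>u$ with $h_{ju}\ne0$ enters $\mathcal R$ by rule (a). This proves statement 1 for $u=0$. For $u>0$ we have $h_{u0}=h_{uu}=0$. If $1\le i<u$ and $h_{iu}\ne0$, then $h_{ui}\ne0$ by (2). This is impossible for $u=a$, and it forces $i\in\mathcal R$ otherwise. The assertion about row $u$ now follows from (2).

An index added by rule (b) exceeds $a$, so it is not active. Its row therefore has a nonzero entry before the diagonal. This proves statement 2.

Indices below $a$ keep their status, since only indices from $a$ onwards are deleted. Suppose a surviving index $j>a$ is active in the next subtableau. Then $h_{jj}=0$, and all nonzero entries $h_{ji}$ with $i<j$ have $i\in\mathcal U\cup\mathcal R$. One of the rules (a) and (b) would then have deleted $j$. This proves statement 3.

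In the last round, rule (a) deletes every row with $h_{j0}\ne0$. No active index remains afterwards, which gives the final assertions. □

Let $\mathcal U(\mathcal I)$ be the union of the sets $\mathcal U\setminus\{0\}$ over all blocks, and let $\mathcal R(\mathcal I)$ be the union of the sets $\mathcal R$. We associate with $\mathcal I$ the tripartition $\pi(\mathcal I)=(\mathcal B(\mathcal I),\mathcal N(\mathcal I),\mathcal T(\mathcal I))$, where
$$\mathcal B(\mathcal I)=(\mathcal U(\mathcal I)\setminus\mathcal I)\cup(\mathcal R(\mathcal I)\cap\mathcal I),\qquad \mathcal N(\mathcal I)=(\mathcal U(\mathcal I)\cap\mathcal I)\cup(\mathcal R(\mathcal I)\setminus\mathcal I).$$
In other words, it selects the variables $\xi_u$ with $u\in\mathcal U(\mathcal I)$ and $\eta_r$ with $r\in\mathcal R(\mathcal I)$.

### 3.2 The Correspondence

**Definition 3.2** *Put $d_0=1$. Call $x_i$ the* preferred *variable of index $i$ if $d_i=1$, and call $s_i$ preferred if $d_i=-1$. A complementary basis, or its tableau, is* canonical for $d$ *if every index $i$ that is not active satisfies:*

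- *if $\varphi(i)<i$, then $d_i\,d_{\varphi(i)}\,h_{i\varphi(i)}>0$;*
- *if $\varphi(i)=i$, then $\xi_i$ is the preferred variable.*

The *leading index* of a nonzero vector is the least $i$ with $(x_i,s_i)\ne(0,0)$. For a solvable problem let $\Lambda(d)$ be the set of leading indices of the nonzero recession directions of $\Pi_d$. Thus $\Pi_d$ is bounded exactly when $\Lambda(d)=\emptyset$.

**Theorem 3.1** *Let $M$ be sufficient and let $q$ be arbitrary.*

1. *(LCP$_d$) is solvable if and only if some complementary basis is canonical for $d$. This basis is then unique.*
2. *Every complementary basis $\mathcal I$ is canonical for exactly $2^{|\operatorname{act}(\mathcal I)|}$ sign vectors.*
3. *If $\mathcal I$ is canonical for $d$, then the optimal tripartition of (LCP$_d$) is $\pi(\mathcal I)$, and*
$$\dim\Pi_d=|\mathcal U(\mathcal I)|,\qquad \Lambda(d)=\operatorname{act}(\mathcal I).$$

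Statement 2 is immediate. The signs of the active indices are free, and Definition 3.2 determines the other signs in increasing order. Statements 1 and 3 are proved in Section 4.

**Remark 3.1** The basic solution of the canonical basis is feasible if $q=0$. It is also feasible if $\Pi_d$ is bounded, since then every row with $h_{i0}\ne0$ has parent $0$. In the remaining case it may be infeasible, because recession directions take priority over column $0$.

**Example 3.1** Take $q=0$ and the positive semidefinite matrix
$$M=\begin{bmatrix}1&1&0\\1&1&1\\0&-1&0\end{bmatrix}.$$
Table 1 shows how the eight sign vectors are distributed over the five complementary bases.

| $\mathcal I$ | rows of $H$ | active | $\mathcal B$ | $\mathcal N$ | $\mathcal T$ | sign vectors |
|---|---|---|---|---|---|---|
| $\emptyset$ | $(1,1,0),(1,1,1),(0,-1,0)$ | none | $\emptyset$ | $\emptyset$ | $1,2,3$ | $(+,+,-)$ |
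| $1$ | $(1,-1,0),(1,0,1),(0,-1,0)$ | none | $\emptyset$ | $\emptyset$ | $1,2,3$ | $(-,-,+)$ |
| $2$ | $(0,1,-1),(-1,1,-1),(1,-1,1)$ | $1$ | $1,2$ | $3$ | $\emptyset$ | $(+,-,+),(-,+,-)$ |
| $2,3$ | $(1,0,-1),(0,0,-1),(-1,1,1)$ | $2$ | $3$ | $2$ | $1$ | $(+,+,+),(+,-,-)$ |
| $1,2,3$ | $(1,0,1),(0,0,-1),(-1,1,0)$ | $2$ | $3$ | $2$ | $1$ | $(-,+,+),(-,-,-)$ |

Table 1: The correspondence for Example 3.1.

The algorithm in [4] keeps a basic solution fixed and works on the *degenerate subtableau*, which is formed by the indices with $h_{i0}=0$. In that setting Theorem 3.1 reads as follows.

**Corollary 3.1** *Let $z$ be the basic solution of a feasible complementary basis of a sufficient LCP$(q,M)$. Among the complementary bases with basic solution $z$, exactly one has a degenerate subtableau that is canonical for the all-one sign vector. After a principal rearrangement this is a Balinski–Tucker tableau whose $\mathcal T$-block has lexicographically positive rows.*

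**Proof:** The bases with basic solution $z$ correspond to the complementary bases of the homogeneous system described by the degenerate subtableau. This system is solvable, so Theorem 3.1 gives existence and uniqueness. By Lemma 2.2, the solutions of LCP$(q,M)$ restrict to solutions of the homogeneous system. Conversely, a small multiple of any solution of that system extends to a direction from $z$ into the solution set. So both problems have the same set $\mathcal T$.

List the indices of $\mathcal U(\mathcal I)$ block by block, increasing within each block. Follow each $u$ by the indices of $\mathcal R(\mathcal I)$ whose parent is $u$, and put $\mathcal T$ last. On the indices not listed before $u$, column $u$ is positive at these children and zero elsewhere, by Lemma 3.1. By (2), row $u$ has the opposite signs. These are the steps of the staircase in [4, Definition 5.2], where $-H$ is tabulated. The indices $u$ without children can be moved to just before $\mathcal T$, where they form the zero block. Finally, the first nonzero entry of each row of the $\mathcal T$-block is positive by Definition 3.2 and (2). □

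## 4 Proof of the Correspondence

### 4.1 Uniqueness

Multiplying $x_i$ and $s_i$ by $d_i$ replaces $h_{ij}$ by $d_id_jh_{ij}$ and does not affect the scan. In this subsection we may therefore assume that all sign constraints are nonnegativity constraints. We retain the choice of preferred variables and write $\Pi$ for the solution set. In a canonical tableau we then have $h_{i\varphi(i)}>0$ for every index that has a parent.

We homogenize by regarding column $0$ as the column of a further variable $\xi_0$, which equals $1$ on $\mathcal A$ and $0$ on $\mathcal L$.

Let $(\mathcal U,\mathcal R)$ be the first block of a canonical tableau. Let $a$ be its leader, and put $\mathcal J=\mathcal U\cup\mathcal R$. Define
$$\sigma_u=\xi_u\ \ (u\in\mathcal U),\qquad \sigma_r=\eta_r\ \ (r\in\mathcal R),\qquad \mathcal S=\{\sigma_j:j\in\mathcal J\}.$$
Let $\mathcal W$ be the space of vectors of the homogenized system that are supported in $\mathcal S$. By Lemma 3.1, the $\xi_u$ with $u\in\mathcal U$ are free coordinates on $\mathcal W$.

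**Lemma 4.1** *For all small $\varepsilon>0$, the linear program*
$$\max\Big\{\sum_{j\in\mathcal J}\varepsilon^j\sigma_j(z):\ z\in\mathcal W,\ \ \sigma_a(z)=\varepsilon^a,\ \ \sigma_j(z)\ge\varepsilon^j\ \ (j\in\mathcal J)\Big\}\tag{3}$$
*has a unique optimal solution $v$, and $\sigma_j(v)=\varepsilon^j$ holds exactly for $j\in\mathcal U$. Moreover, $\sigma_a(z)>0$ for every nonzero nonnegative $z\in\mathcal W$.*

**Proof:** Let $v\in\mathcal W$ have $\xi_u=\varepsilon^u$ for $u\in\mathcal U$. For $r\in\mathcal R$, the dominant term of $\eta_r(v)$ is $h_{r\varphi(r)}\varepsilon^{\varphi(r)}$. Its coefficient is positive and $\varphi(r)<r$, so $\eta_r(v)>\varepsilon^r$. Hence $v$ is feasible and has the stated tight constraints.

The objective coefficient of $\xi_u$ is $\varepsilon^u+\sum_{r\in\mathcal R}h_{ru}\varepsilon^r$. For $u\ne a$, property (2) shows that its dominant term is $h_{\varphi(u)u}\varepsilon^{\varphi(u)}$ and that this term is negative. So $v$ is the unique optimum.

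A nonzero nonnegative $z\in\mathcal W$ with $\sigma_a(z)=0$ could be added to $v$ and would increase the objective. This is impossible. □

Note that (3) depends only on $\mathcal S$, whose least index is $a$. Thus $\mathcal S$ determines $\mathcal U$ and $\mathcal R$.

Next we treat the final block. Let $\mathcal L'$ be the linear space described by the subtableau on $\mathcal T(\mathcal I)$. Give the preferred variable of index $i$ the lower bound $\varepsilon^{2i}$, and its partner the lower bound $\varepsilon^{2i+1}$. Denote the vector of these bounds by $\beta$.

**Lemma 4.2** *For a canonical tableau and all small $\varepsilon>0$, the problem*
$$z\in\mathcal L',\qquad z\ge\beta,\qquad z-\beta\ \text{complementary}\tag{4}$$
*has a unique solution. Its tight bounds are exactly those of the nonbasic variables. Moreover, $0$ is the only nonnegative complementary vector in $\mathcal L'$.*

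**Proof:** Let $w\in\mathcal L'$ have all nonbasic variables at their bounds. The dominant term of $\eta_i(w)$ comes from column $\varphi(i)$ and is positive. If $\varphi(i)<i$, its exponent is at most $2i-1$. If $\varphi(i)=i$, then $\xi_i$ is preferred, so the exponent is $2i$ while the bound on $\eta_i$ is $\varepsilon^{2i+1}$. In both cases $\eta_i(w)$ exceeds its bound.

Thus $w$ solves (4), which is a sufficient LCP in the variables $z-\beta$. By Lemma 2.2 every solution has all nonbasic variables at their bounds, and therefore equals $w$. Since $w>0$, the last assertion follows from Lemma 2.1 with $z'=w$. □

**Lemma 4.3** *If $\mathcal I$ is canonical for $d$, then $\Pi$ is nonempty and statement 3 of Theorem 3.1 holds. No other basis is canonical for $d$.*

**Proof:** We use induction on the number of active indices. Along with statement 3 we show that the set $\mathcal S$ of the first block is determined by $\Pi$.

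*No active index.* The first block has leader $0$. The vector $v$ of Lemma 4.1 has $\xi_0=1$ and support $\mathcal S$, so it is a solution. By Lemma 2.2 every solution has $\xi_r=0$ for $r\in\mathcal R$. The columns $\mathcal U$ vanish in the rows $\mathcal T(\mathcal I)$. Hence the restriction of any solution to $\mathcal T(\mathcal I)$ is a nonnegative complementary vector of $\mathcal L'$, and it is zero by Lemma 4.2. It follows that
$$\Pi=\{z\in\mathcal W:z\ge0,\ \xi_0(z)=1\}.$$
This set has dimension $|\mathcal U|-1$, and it is bounded by Lemma 4.1. The union of the supports of its points, together with $\xi_0$, is $\mathcal S$. This proves statement 3.

Now take a second canonical basis. We will see below that a canonical basis with an active index makes $\Pi$ unbounded, so the second basis has no active index. It therefore has the same $\mathcal S$, and by Lemma 4.1 the same $\mathcal U$ and $\mathcal R$. The two bases thus have the same nonbasic variables on $\mathcal J$, so they define the same space $\mathcal L'$. By Lemma 4.2 they coincide.

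*At least one active index.* The first block has leader $a>0$. By Lemma 3.1, the subtableau on $[n]\setminus\mathcal J$ is canonical and has active set $\operatorname{act}(\mathcal I)\setminus\{a\}$. By induction its solution set $\Pi'$ is nonempty and satisfies statement 3. Let $\rho$ denote restriction to the indices outside $\mathcal J$.

Given $z'\in\Pi'$, extend its nonbasic variables by $\xi_r=0$ for $r\in\mathcal R$ and $\xi_u=t\varepsilon^u$ for $u\in\mathcal U$. By Lemma 3.1 the resulting $z\in\mathcal A$ has $\rho z=z'$ and $\eta_u=0$ for $u\in\mathcal U$. For large $t$ it is positive on $\mathcal S$, so it is a solution. Lemma 2.2 now gives
$$\Pi=\{z\in\mathcal A:\ \xi_r=0\ (r\in\mathcal R),\ \ z_{\mathcal S}\ge0,\ \ \rho z\in\Pi'\},\qquad \rho(\Pi)=\Pi'.\tag{5}$$
So the variables that are positive somewhere on $\Pi$ are those for $\Pi'$ together with $\mathcal S$. Also $\dim\Pi=\dim\Pi'+|\mathcal U|$.

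By (5), every recession direction $z$ of $\Pi$ restricts to one of $\Pi'$. Conversely, every recession direction of $\Pi'$ lifts to one of $\Pi$, after adding a large multiple of $v$. There are two cases for $z\neq0$.

- If $\rho z\ne0$, then the leading index of $\rho z$ lies in $\operatorname{act}(\mathcal I)\setminus\{a\}$. It is smaller than all indices of $\mathcal J$, so it is also the leading index of $z$.
- If $\rho z=0$, then $z\in\mathcal W$, and its leading index is $a$ by Lemma 4.1. The vector $v$ is a direction of this kind and has support $\mathcal S$.

Hence $\Lambda(d)=\operatorname{act}(\mathcal I)$, which completes statement 3. Moreover, $\mathcal S$ is the union of the supports of the recession directions with leading index $\max\Lambda(d)$.

The argument for statement 3 has not used uniqueness, so it applies to any second canonical basis as well. That basis has the same active indices and the same $\mathcal S$. By Lemma 4.1 it has the same nonbasic variables on $\mathcal J$. The two subtableaus on $[n]\setminus\mathcal J$ are then canonical tableaus of the same system, and they coincide by induction. □

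### 4.2 Existence

For $\mathcal X\subseteq[n]$ define the coordinate subspace
$$\mathcal Z_{\mathcal X}=\{z: s_i=0\ (i\in\mathcal X),\ \ x_i=0\ (i\notin\mathcal X)\}.$$
Call $\mathcal X$ *consistent* if $\mathcal A\cap\mathcal Z_{\mathcal X}\ne\emptyset$, and put $\nu(\mathcal X)=\dim(\mathcal L\cap\mathcal Z_{\mathcal X})$. For LCP$(q,M)$, consistency means that $M_{\mathcal{XX}}x=-q_{\mathcal X}$ has a solution, and $\nu(\mathcal X)=\dim\ker M_{\mathcal{XX}}$.

**Lemma 4.4** *The map $(\mathcal I,\mathcal Y)\mapsto\mathcal I\triangle\mathcal Y$ is a bijection from the pairs of a complementary basis $\mathcal I$ and a set $\mathcal Y\subseteq\operatorname{act}(\mathcal I)$ onto the consistent sets. It satisfies $\nu(\mathcal I\triangle\mathcal Y)=|\mathcal Y|$.*

**Proof:** Identify each variable with its column in the coefficient matrix of the system. Call $a$ *loose* for $\mathcal I$ if $h_{aj}=0$ for $1\le j\le a$. By (2), this holds exactly when $\xi_a$ lies in the span of $\eta_{a+1},\dots,\eta_n$.

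Given any $\mathcal X$, choose basic variables for $a=n,n-1,\dots,1$ in turn. The candidate is $x_a$ if $a\in\mathcal X$ and $s_a$ otherwise. Take the candidate unless it lies in the span of the variables already chosen, and in that case take its partner. The two variables cannot both lie in this span. Otherwise $\mathcal L$ would contain a vector with $x_a=1$, $s_a=-1$ and all other products zero, contrary to column sufficiency.

We obtain a complementary basis $\mathcal I$ for which all indices of $\mathcal Y=\mathcal I\triangle\mathcal X$ are loose. Any basis with this property must follow the same rule at every step, so $\mathcal I$ is unique.

By looseness and (2) we have $H_{\mathcal{YY}}=0$. The subspace $\mathcal Z_{\mathcal X}$ is given by $\xi_j=0$ for $j\notin\mathcal Y$ and $\eta_a=0$ for $a\in\mathcal Y$. On $\mathcal A$, the latter equations reduce to $h_{a0}=0$, and the variables $\xi_a$ with $a\in\mathcal Y$ remain free. So $\mathcal X$ is consistent exactly when $\mathcal Y\subseteq\operatorname{act}(\mathcal I)$, and $\nu(\mathcal X)=|\mathcal Y|$. □

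The next lemma uses the induction known from the Sauer–Shelah lemma.

**Lemma 4.5** *The number of sign vectors $d$ for which (LCP$_d$) is solvable is at most the number of consistent sets.*

**Proof:** We prove this with $\mathcal A$ replaced by any affine space $\mathcal F\subseteq\mathbb R^{2n}$, possibly empty, in which $p(z-z')\le0$ implies $p(z-z')=0$. The case $n=0$ is trivial.

Let $\mathcal F_1$ and $\mathcal F_2$ be the restrictions to the first $n-1$ indices of $\mathcal F\cap\{x_n=0\}$ and $\mathcal F\cap\{s_n=0\}$. Both satisfy the hypothesis. Their numbers of consistent sets add up to that of $\mathcal F$.

Fix $d'\in\{\pm1\}^{n-1}$. If one extension of $d'$ is solvable in $\mathcal F$, then $d'$ is solvable in $\mathcal F_1$ or in $\mathcal F_2$. By induction it suffices to show that $d'$ is solvable in both spaces when both extensions are solvable.

Let $z^+$ and $z^-$ solve the two extensions. The claim is clear unless $x_n$ is nonzero in both or $s_n$ is nonzero in both. By symmetry assume $x_n^+>0>x_n^-$, so that $s_n^+=s_n^-=0$. Then $p(z^+-z^-)\le0$, and hence $p(z^+-z^-)=0$. As in Lemma 2.2, all points between $z^+$ and $z^-$ are complementary, and they satisfy the sign constraints $d'$. One of them has $x_n=s_n=0$. It gives a solution in both spaces. □

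**Proof of Theorem 3.1:** By statement 2 and Lemma 4.4, the number of pairs $(\mathcal I,d)$ with $\mathcal I$ canonical for $d$ equals the number of consistent sets. By Lemma 4.3 these pairs have distinct sign vectors, all of which give solvable problems. By Lemma 4.5 there are no other solvable problems. This proves statement 1, and statement 3 is part of Lemma 4.3. □

## 5 Counting Tripartitions

**Theorem 5.1** *Let $M$ be sufficient and let $q$ be arbitrary.*

1. *The number of solvable problems (LCP$_d$) with optimal tripartition $\pi$ and a solution set of dimension $m$ is*
$$\sum_{\mathcal I:\ \pi(\mathcal I)=\pi,\ |\mathcal U(\mathcal I)|=m}2^{|\operatorname{act}(\mathcal I)|}.$$
*It is determined by the list of complementary bases and the supports of their basic solutions.*

2. *As polynomials in $y$,*
$$\sum_{d:\ \Pi_d\ne\emptyset}\Big(\frac{1+y}{2}\Big)^{|\Lambda(d)|}=\sum_{\mathcal I}(1+y)^{|\operatorname{act}(\mathcal I)|}=\sum_{\mathcal X\ \mathrm{consistent}}y^{\nu(\mathcal X)}.\tag{6}$$

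**Proof:** The formulas follow from Theorem 3.1 and Lemma 4.4. It remains to identify the data needed for $\operatorname{act}(\mathcal I)$, $\mathcal U(\mathcal I)$ and $\pi(\mathcal I)$.

The zeros of column $0$ give the support of the basic solution. We have $h_{jj}\ne0$ exactly when $\mathcal I\triangle\{j\}$ is a basis. In forming the blocks, an off-diagonal entry $h_{ij}$ of $H$ matters only when $h_{ii}=0$ or $h_{jj}=0$. By (2), such an entry is nonzero exactly when $\mathcal I\triangle\{i,j\}$ is a basis. □

For $q=0$ the right-hand side of (6) is the nullity polynomial of the principal submatrices, a form of the interlace polynomial. Recall that $M$ is a *Q-matrix* if LCP$(q,M)$ is solvable for every $q$.

**Corollary 5.1** *Let $M$ be sufficient.*

1. *The number of solvable problems (LCP$_d$) equals the number of consistent sets.*
2. *The number of problems with a nonempty bounded solution set is $\sum_{\mathcal X\ \mathrm{consistent}}(-1)^{\nu(\mathcal X)}$. It equals the number of complementary bases without active indices.*
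3. *The number of sign matrices $D$ for which $DMD$ is a Q-matrix is $\sum_{\mathcal X\subseteq[n]}(-1)^{\dim\ker M_{\mathcal{XX}}}$.*

**Proof:** Put $y=1$ and $y=-1$ in (6). For statement 3 take $q=0$. Sufficient matrices have nonnegative principal minors. By [2], a matrix with nonnegative principal minors is a Q-matrix if and only if its homogeneous LCP has only the zero solution. □

**Remark 5.1** Several known counts are special cases with $q=0$.

- Let $M=A^TA$, where $A$ has nonzero columns. The Q-matrices $DMD$ correspond to the regions of the central arrangement whose normals are these columns. Statement 3 becomes Zaslavsky's formula [18].
- For the matrices of LP, (6) is Las Vergnas' formula [13] on the diagonal of the Tutte polynomial.
- Let $M$ be skew-symmetric with all even principal minors nonzero. Every basis has $1$ as its only active index, and $\mathcal B(\mathcal I)=\mathcal I\triangle\{1\}$. So every set of odd size is $\mathcal B$ for exactly two sign vectors. This is the count behind the results on random symmetric games in [5, 8].

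Nonnegative principal minors alone do not suffice. For $M=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ the sum in statement 3 equals $-2$.

The number of problems with a given tripartition also has a closed form that does not refer to an order of the indices. This needs only column sufficiency. For a set $\mathcal S$ of variables, let $\mathcal A(\mathcal S)$ be the set of vectors of $\mathcal A$ supported in $\mathcal S$.

**Theorem 5.2** *Let $M$ be column sufficient. Let $(\mathcal B,\mathcal N,\mathcal T)$ be a tripartition of $[n]$, and put $\mathcal S=\{x_i:i\in\mathcal B\}\cup\{s_i:i\in\mathcal N\}$. The number of sign vectors $d$ for which (LCP$_d$) is solvable with this optimal tripartition is*
$$\Big(\sum_{\mathcal X\subseteq\mathcal T}(-1)^{\nu(\mathcal B\cup\mathcal X)}\Big)\Big(\sum_{\mathcal S'\subseteq\mathcal S,\ \mathcal A(\mathcal S')\ne\emptyset}(-1)^{|\mathcal S\setminus\mathcal S'|+\dim\mathcal A(\mathcal S')}\Big).$$

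**Proof:** If $\mathcal A(\mathcal S)$ is empty, both numbers are zero. Otherwise let $m$ be its dimension. Let $\mathcal L'$ be the restriction to $\mathcal T$ of $\{z\in\mathcal L:s_{\mathcal B}=0,\ x_{\mathcal N}=0\}$. Let $\mathcal C_d$ be the set of complementary vectors of $\mathcal L'$ that obey the signs $d_{\mathcal T}$. The argument of Lemma 2.2 shows that $\mathcal C_d$ is a pointed polyhedral cone.

We claim that the tripartition is optimal for $d$ exactly when

- (i) $\mathcal A(\mathcal S)$ contains a vector $z$ with support $\mathcal S$ and signs $d_{\mathcal B\cup\mathcal N}$, and
- (ii) $\mathcal C_d=\{0\}$.

Condition (i) is necessary by the convexity of $\Pi_d$. Assume that it holds. By Lemma 2.2 every solution restricts to a vector of $\mathcal C_d$. Conversely, a small multiple of any vector of $\mathcal C_d$ lifts to a direction from $z$ into $\Pi_d$. This proves the claim. The two conditions concern disjoint sets of signs, so their counts multiply.

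We use the Euler characteristic $\chi$ that is linear on indicator functions of polyhedra and equals $(-1)^k$ on a nonempty relatively open polyhedron of dimension $k$. It vanishes on every nonzero closed pointed polyhedral cone.

The vectors of $\mathcal A(\mathcal S)$ with support $\mathcal S$ form one relatively open $m$-dimensional polyhedron for each sign pattern in (i). The indicator function of their union is $\sum_{\mathcal S'\subseteq\mathcal S}(-1)^{|\mathcal S\setminus\mathcal S'|}\mathbf 1_{\mathcal A(\mathcal S')}$. Hence the count for (i) is $(-1)^m$ times the second factor.

For (ii) we use the identity
$$\sum_{d_{\mathcal T}}\mathbf 1_{\mathcal C_d}=\sum_{\mathcal X\subseteq\mathcal T}\mathbf 1_{\mathcal L'\cap\mathcal Z_{\mathcal X}},$$
where $\mathcal Z_{\mathcal X}$ is taken in the variables of $\mathcal T$. Both sides equal $2^k$ at a complementary vector of $\mathcal L'$ with $k$ vanishing pairs, and both are zero elsewhere. The space $\mathcal L'\cap\mathcal Z_{\mathcal X}$ is the image of $\mathcal L\cap\mathcal Z_{\mathcal B\cup\mathcal X}$ under restriction to $\mathcal T$, and the kernel has dimension $m$. Applying $\chi$ shows that the count for (ii) is $(-1)^m$ times the first factor. □

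## 6 Computing the Canonical Tableau

In this section the data are rational and $d=e$. The sign vectors for which a given basis is canonical are found directly by the scan. The uniqueness proof provides an algorithm for the opposite direction.

**Theorem 6.1** *Let $M$ be sufficient, let LCP$(q,M)$ be solvable, and let its optimal tripartition be given. The canonical basis can be computed in polynomial time with one additional call to a solver for a solvable sufficient LCP of order $|\mathcal T|$. The whole computation is polynomial if $\mathcal T=\emptyset$ or if $M$ is positive semidefinite.*

**Proof:** By Lemma 2.2 the tripartition gives $\Pi$ as an explicit polyhedron. Polynomially many linear programs determine the largest leading index of a recession direction and the corresponding set $\mathcal S$. If $\Pi$ is bounded, $\mathcal S$ is given by the tripartition itself. Solving (3) then gives the nonbasic variables of the first block.

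Set these variables to zero, eliminate their partners, and repeat. By (5), the tripartition of the smaller system is the restriction of the given one. When only $\mathcal T$ remains, compute any complementary tableau of $\mathcal L'$ by the rule in Lemma 4.4, and solve (4).

All tableau entries are quotients of minors of the input system. Hence one $\varepsilon$ of polynomial length is small enough for Lemmas 4.1 and 4.2. If $M$ is positive semidefinite, so is the matrix of (4), and that problem is solvable in polynomial time [11]. □

The last call cannot simply be avoided, even if we only ask for one nonnegative column. Such a column is what the first alternative of [4, Lemma 5.1] provides in order to place an index in $\mathcal T$.

**Theorem 6.2** *From a rational P-matrix $P$ and a rational vector $c$ one can construct in polynomial time a P-matrix $M$ with the following properties. The problem LCP$(0,M)$ has optimal tripartition $(\emptyset,\emptyset,[n])$. Any complementary tableau of $M$ in which some column of $H$ is nonnegative yields the solution of LCP$(c,P)$ in polynomial time. This applies in particular to the canonical tableau.*

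**Proof:** Put
$$M=\begin{bmatrix}P&\delta\,ce^T\\ \delta\,ce^T&P\end{bmatrix}.$$
At $\delta=0$ all principal minors are positive rationals of polynomial length. They stay positive for a computable $\delta>0$ of polynomial length. Then $M$ is a P-matrix, so $0$ is the only solution of LCP$(0,M)$.

A nonnegative column $j$ gives a nonzero vector $z\ge0$ in $\mathcal L$ that is complementary at every index except $j$. By symmetry assume that $j$ lies in the first half, and write $x=(x',x'')$. Then $x''$ solves LCP$(\delta(e^Tx')c,P)$. If $x'=0$, then $x''=0$ and so $z=0$, a contradiction. Hence $x''/(\delta e^Tx')$ solves LCP$(c,P)$.

In the canonical tableau, every row with a nonzero entry in column $1$ has parent $1$. So this column is nonnegative. □

See [7] for the status of polynomial algorithms for such problems.

**Remark 6.1** The authors of [4] ask whether a Balinski–Tucker tableau can be found in strongly polynomial time from a maximal complementary solution. Their definition prescribes no signs inside the $\mathcal T$-block, so Theorem 6.2 does not decide that question. It shows that the version in which the tableau certifies $\mathcal T$ by a nonnegative column is at least as hard as solving P-matrix LCPs.

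## 7 Summary and Subjects of Further Research

For sufficient matrices, an order of the indices singles out one complementary basis for every solvable sign change of an LCP. Every basis occurs, and the zero pattern of its tableau gives the tripartition, the dimension of the solution set and the leading indices of its recession directions. The distribution of these quantities over all sign changes is therefore a combinatorial invariant of the bases and the supports of their basic solutions.

Two questions remain. Theorem 5.2 holds for column sufficient matrices, whereas the canonical tableau relies on the two-sided sign property (2). It would be interesting to find a sign rule for the larger class. Secondly, we do not know whether the correspondence can be modified so that the chosen basis is also feasible when $q\neq0$ and the solution set is unbounded.
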